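\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\kk}{\mathbf k}
\newcommand{\HH}{\mathit{HH}}
\newcommand{\PHHZ}{\mathcal{PHHZ}}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\ft}{\mathfrak t}

\begin{document}

\title[Generic rigidity for bigraded barcodes]
{A generic rigidity theorem for bigraded barcodes of
$3$-edge-connected trivalent metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


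\begin{abstract}
We compute the persistent double homology of a compact metric graph at small
scales. For a graph without cut points, it determines the total length, the
first Betti number and the beta invariant. We prove that a $3$-edge-connected
trivalent metric graph other than $K_4$, with edge lengths outside finitely many
rational hyperplanes, is determined up to isometry among all metric graphs by
its bigraded barcode. For a generic metric on $K_4$, the dimensions of the
double homology groups at small scales determine the metric exactly up to the
Regge symmetries.
\end{abstract}

\maketitle

\section{Introduction}

The double homology of moment-angle complexes, introduced in~\cite{LPSS},
combines the homology groups of all full subcomplexes of a simplicial complex
into one bigraded group. Applied to the Vietoris--Rips filtration of a metric
space $X$, it gives a bigraded persistence module $\PHHZ(X)$. Bahri,
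Limonchenko, Panov, Song and Stanley~\cite{BLPSS} proved that, for finite
spaces, the barcode of this module is stable in the Gromov--Hausdorff distance.

A stable invariant is useful to the extent that it still tells spaces apart,
and double homology can lose a great deal. A single strong outlier reduces the
barcode to two bars~\cite{BLPSS}, and a similar collapse occurs for
wedge-decomposable complexes~\cite{SV}. Examples in~\cite{BLPSS} show that double
homology separates some filtrations that ordinary persistent homology does not,
but leave open which geometric features it records. Related work, on
\"uberhomology and connected domination~\cite{CCC23,CCC24} and on tight
triangulations~\cite{KSV}, concerns one finite complex at a time.

We show that on a large class of spaces nothing is lost. Our main result
(Theorem~\ref{thm_rigidity}) is the following. \emph{Let $G\ne K_4$ be a
$3$-edge-connected trivalent graph, and give it edge lengths outside a finite
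union of rational hyperplanes. Then any metric graph with the same bigraded
barcode is isometric to it.} No assumption is made on the second graph. It is
enough to know the dimensions of the double homology groups for all scales in an
arbitrarily short interval $(0,t_0)$. For a generic metric on $K_4$, these
dimensions determine the metric precisely up to the Regge symmetries of the
tetrahedron.

Ordinary Vietoris--Rips persistence has no such property. At small scales it sees
only the first Betti number of a graph. Even in all degrees and at all scales, it
is constant along one-parameter families filling an open set of theta graphs, as
follows from the gluing theorem of~\cite{AAG} (see Example~\ref{ex_theta}). The
closest positive result that we know of is due to Oudot and Solomon~\cite{OS}.
They prove generic injectivity on metric graphs for the barcode transform
of~\cite{DSW}, which consists of one barcode for every base point. The inverse
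theorems of~\cite{SWB} use the barcodes of many labelled subsamples. Our theorem
uses a single bigraded barcode, with no base points or labels. In spirit it is
closer to the theorem of Gutkin and Smilansky~\cite{GS}, who recover a simple
graph with rationally independent edge lengths from its Laplace spectrum.

In Section~\ref{sec_prelim} we extend persistent double homology and its
stability to compact metric spaces, and collect some facts on graphs and
polyhedra.

In Section~\ref{sec_calc} we compute the double homology of an arbitrary metric
graph at every scale $t$ below half the shortest edge length
(Theorem~\ref{thm_calc}). The answer involves Crapo's beta invariant and the
compactly supported cohomology of an explicit half-open polytope. If the graph
has a cut point, only two standard classes remain. Otherwise there are further
classes at every such scale, and their bidegrees $(-i,2j)$ obey the Weyl law
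$j=2L/t+O(1)$, where $L$ is the total length.

In Section~\ref{sec_rigidity} we prove the rigidity theorem, in three stages.
First, we find the hyperplanes across which the cohomology of the polytope can
jump, and recognise those that come from cycles of the graph. Second, we show that
the linear relations among the cycles of a $3$-edge-connected trivalent graph,
together with the total length, determine its edges, except for $K_4$. Third, we
use equidistribution on a torus to recover this information from the barcode.

For other graphs without cut points we obtain less: among generic graphs, the
barcode determines the lengths of all cycles (Theorem~\ref{thm_cycles}). The
excluded hyperplanes come from a finiteness argument and are not explicit, but
rationally independent edge lengths always avoid them.

\section{Preliminaries}\label{sec_prelim}

All (co)homology has coefficients in a fixed field $\kk$. We use the nerve
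theorem in its functorial form, for open covers, for finite covers by
subcomplexes and for finite covers by closed convex sets; see~\cite{BKRR}.

\subsection{Double homology of a metric space}

A \emph{coefficient system} on a set $X$ is a contravariant functor $F$ from the
finite subsets of $X$ to finite-dimensional vector spaces. After ordering $X$, we
obtain a chain complex
\[
  C_j(X;F)=\bigoplus_{I\subset X,\ |I|=j}F(I),\qquad j\ge0,
\]
whose differential is the alternating sum of the maps
$F(I)\to F(I\setminus\{x\})$. This complex is an exact functor of $F$. Its
homology $H_*(X;F)$ is the colimit of $H_*(S;F)$ over the finite subsets
$S\subset X$.

We call $x\in X$ a \emph{cone point} of $F$ if $F(I\cup\{x\})\to F(I)$ is an
isomorphism for every $I$. In this case $C_*(X;F)$ is the mapping cone of an
isomorphism, so $H_*(X;F)=0$. For a finite set $B\subset X$, let $J_B$ be the
system with $J_B(I)=\kk$ for $I\supset B$ and $J_B(I)=0$ otherwise, with identity
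maps between the nonzero terms. Every point outside $B$ is a cone point of~$J_B$.

For a pseudo-metric space $X$, let $R(X,t)$ be the Vietoris--Rips complex, whose
simplices are the finite subsets of diameter at most~$t$.

\begin{definition}
The \emph{double homology} of $X$ at scale $t$ consists of the dual spaces
\[
  \HH_{p+1-j,\,2j}(X,t)=H_j\bigl(X;\widetilde H^p(R(-,t))\bigr)^*,
  \qquad p\ge-1,\ j\ge0 .
\]
As $t$ varies, they form a bigraded persistence module $\PHHZ(X)$.
\end{definition}

For finite $X$ this is the module $t\mapsto\HH_*(\mathcal Z_{R(X,t)})$
of~\cite{BLPSS}, by the Hochster decomposition. In general it is the inverse limit
of these modules over the finite subsets of $X$. The stability theorem
of~\cite{BLPSS} extends by the same doubling argument. We write $d_{IL}$ for the
interleaving distance.

\begin{proposition}\label{prop_stab}
For compact metric spaces $X$ and $Y$,
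\[
  d_{IL}(\PHHZ(X),\PHHZ(Y))\le2d_{GH}(X,Y).
\]
\end{proposition}

\begin{proof}
Let $\Omega\subset X\times Y$ be a correspondence of distortion at most $\delta$.
It carries two pseudo-metrics, pulled back from $X$ and from $Y$. They differ by
at most $\delta$, so their modules are $\delta$-interleaved. Give $\Omega$ the
first pseudo-metric and embed $X$ in it by a section. Then $\Omega$ is obtained
from $X$ by adding points $x'$ at distance zero from points $x\in X$. Adding one
such point does not change $H_*(-;F)$ for $F=\widetilde H^p(R(-,t))$, because the
quotient complex belongs to the system $I\mapsto F(I\cup\{x'\})$, which has $x$ as
a cone point. Passing to the colimit gives $\PHHZ(\Omega)\cong\PHHZ(X)$. The same
applies to~$Y$.
\end{proof}

\subsection{Metric graphs and the beta invariant}

A \emph{metric graph} $\Gamma=(G,\ell)$ is a finite connected graph $G=(V,E)$ with
edge lengths $\ell\in\RR_{>0}^E$, regarded as a geodesic metric space. Parallel
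edges are allowed. We exclude the one-point space and, subdividing if necessary,
assume that $G$ has no loops and at least two edges. We put
\[
  \chi=|V|-|E|,\qquad \sigma(x)=\sum_{e\in E}x_e\quad(x\in\RR^E),\qquad
  L=\sigma(\ell),\qquad \ell_{\min}=\min_e\ell_e .
\]
The standard basis of $\RR^E$ is denoted by $\{\delta_e\}$.

A \emph{cut point} of $\Gamma$ is a point whose removal disconnects it. If
$\Gamma$ has no cut points and is not a circle, then $G$ can be chosen with all
degrees at least three. We call such a graph $G$ without cut points
\emph{reduced}. It satisfies $|E|\le-3\chi$, with equality exactly when it is
trivalent.

A \emph{cut} is the set of edges joining a set of vertices to its complement. A
graph is \emph{$3$-edge-connected} if all its nonempty cuts have at least three
edges. A $3$-edge-connected trivalent graph is reduced. A \emph{cycle} is a
subgraph $C$ homeomorphic to a circle, and we write $x(C)=\sum_{e\in C}x_e$. A
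\emph{figure-eight} is a union of two cycles meeting in one vertex. A
\emph{barbell} consists of two disjoint cycles and a path that joins them and meets
them only at its ends. We identify each of these three kinds of subgraph with a
vector in $\ZZ^E$, equal to $1$ on the cycles, $2$ on the path of a barbell, and
$0$ elsewhere.

Crapo's \emph{beta invariant}~\cite{Cra} is defined for connected graphs with at
least one edge, loops being allowed. It equals $1$ for a single edge with distinct
ends. It equals $0$ for any other graph with a loop or a bridge, and
$\beta(G)=\beta(G-e)+\beta(G/e)$ if $e$ is neither a loop nor a bridge. Under our
conventions, $\beta=\beta(G)$ depends only on $\Gamma$, and $\beta>0$ if and only
if $\Gamma$ has no cut points.

For $A\subset E$, let $G_A$ be the subgraph $(V,A)$. The next lemma is essentially
the graphic case of a theorem of Everitt and Turner~\cite[Theorem~8]{ET}. We
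include the deletion--contraction proof to fix the degrees.

\begin{lemma}\label{lem_beta}
Let $\Phi(A)=H^1(G_A)$. Then $H_*(E;\Phi)$ is concentrated in degree $|V|$, where
it has dimension~$\beta$.
\end{lemma}

\begin{proof}
Put $\Psi_G(A)=\widetilde H^0(G_A)$. We claim that $H_*(E;\Psi_G)$ is
$\kk^{\beta(G)}$ in degree $|V|-2$, for any connected graph with at least one edge.
This is clear for a single edge with distinct ends. A loop is a cone point. If $e$
is a bridge and $|E|\ge2$, then $\Psi_G(A\cup\{e\})\to\Psi_G(A)$ is injective, and
its cokernel is the constant system $\kk$ on $E\setminus\{e\}$, which is acyclic.
If $e$ is neither a loop nor a bridge, the claim follows by induction from the
exact sequence
\[
  0\to C_*(E\setminus\{e\};\Psi_{G-e})\to C_*(E;\Psi_G)\to
  C_{*-1}(E\setminus\{e\};\Psi_{G/e})\to0 .
\]
Finally, consider the exact sequence
$0\to\Psi_G(A)\to\kk^V/\kk\to\kk^A\to\Phi(A)\to0$. Its middle terms are a constant
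system and $\bigoplus_eJ_{\{e\}}$, both acyclic when $|E|\ge2$. Hence
$H_j(E;\Phi)\cong H_{j-2}(E;\Psi_G)$.
\end{proof}

\subsection{Sets built from half-spaces}

A \emph{positive circuit} of a family of linear forms $a_i$ is a relation
$\sum\lambda_ia_i=0$ with $\lambda\ge0$, $\lambda\ne0$, whose support is minimal.

\begin{lemma}\label{lem_halfspaces}
Fix finitely many linear forms $a_i$ on $\RR^N$. Let $Q_1$ and $Q_2$ be obtained
from the closed half-spaces $\{a_i\le c_i\}$ by fixed expressions in unions and
intersections, and suppose that $Q_1\setminus Q_2$ is bounded. Then
$H_c^*(Q_1\setminus Q_2)$ depends only on the signs of the numbers
$\sum\lambda_ic_i$, where $\lambda$ runs over the positive circuits.
\end{lemma}

\begin{proof}
By Farkas' lemma, these signs determine which subfamilies of the half-spaces have
a common point. Write $Q_1$ as a union of intersections of the half-spaces, in such
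a way that a subfamily has union $Q_1\cap Q_2$. The nerves of both covers are
determined by the signs, and therefore so is $H^*(Q_1,Q_1\cap Q_2)$. This group
equals $H_c^*(Q_1\setminus Q_2)$ because the difference is bounded.
\end{proof}

\section{Double homology of metric graphs}\label{sec_calc}

\subsection{Half-open polytopes}

\begin{definition}
For $x\in(\RR\setminus\ZZ)^E$, put $m_e=\lfloor x_e\rfloor$, $\varphi_e=x_e-m_e$ and
$\varepsilon_e=(-1)^{m_e}$. Let $Z(x)\subset\RR^V$ be the set of all $y$ such that
\begin{equation}\label{eq_Z}
  |y_u-\varepsilon_ey_v|<\varphi_e,\qquad |y_u+\varepsilon_ey_v|\le1-\varphi_e
  \qquad\text{for every edge }e=uv .
\end{equation}
Define a Laurent polynomial in a variable $q$ by
\[
  w_G(x)=\sum_i\dim H_c^i(Z(x))\,q^{|V|+\sigma(m)-i}.
\]
\end{definition}

The set $Z(x)$ is bounded, since \eqref{eq_Z} implies $|y_u|<\frac12$. It is closed
in the open convex set $P(x)$ defined by the strict inequalities in~\eqref{eq_Z}.
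Hence Poincar\'e--Alexander duality gives
\begin{equation}\label{eq_dual}
  w_G(x)=q^{\sigma(m)}\sum_j\dim H_j\bigl(P(x),P(x)\setminus Z(x)\bigr)\,q^j .
\end{equation}

\begin{lemma}\label{lem_period}
The sum of the coefficients of $w_G(x)$ is odd. If $z\in\ZZ^E$ and $z(C)$ is even
for every cycle $C$, then $w_G(x+z)=q^{\sigma(z)}w_G(x)$.
\end{lemma}

\begin{proof}
The set $Z(x)$ contains $0$ and is centrally symmetric, so its compactly supported
Euler characteristic is odd. For the second claim, the edges with $z_e$ odd form a
cut. Changing the signs of the coordinates $y_v$ on one side of this cut takes
$Z(x)$ to $Z(x+z)$.
\end{proof}

The following lemma lets us eliminate the coordinate of one vertex.

\begin{lemma}\label{lem_elim}
Let $Y\subset\RR^N$ be defined by finitely many strict or weak linear inequalities.
Let $a_1,\dots,a_d$, $d\ge2$, be linear forms on $\RR^N$, let $0<\varphi_i<1$, and
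put
\[
  \widehat Y=\{(y,s)\in Y\times\RR\colon |s-a_i(y)|<\varphi_i,\
  |s+a_i(y)|\le1-\varphi_i\text{ for all }i\}.
\]
\begin{enumerate}
\item Suppose that all $\varphi_i<\frac14$, or that $d=2$ and
$\varphi_1+\varphi_2<1$. Then $H_c^*(\widehat Y)\cong H_c^{*-1}(Y_1)$. Here
$Y_1\subset Y$ is given by the conditions that $|a_i-a_j|<\varphi_i+\varphi_j$ for
all $i\ne j$, and that for each of the two signs there is an $i$ with
$\pm(a_i+a_j)\le1-\varphi_i-\varphi_j$ for all $j\ne i$.
\item Suppose that $d=2$ and $\varphi_1+\varphi_2>1$. Then
$H_c^*(\widehat Y)\cong H_c^*(Y_2)$, where $Y_2\subset Y$ is given by
$|a_1+a_2|<\varphi_1+\varphi_2-1$ and $|a_1-a_2|\le2-\varphi_1-\varphi_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha_i^\pm=\pm a_i+\varphi_i$ and
$\mu^\pm=\min_i\alpha_i^\pm+\max_i\alpha_i^\pm$. A fibre of $\widehat Y\to Y$ is the
intersection of the intervals
\[
  I_o=(-\min\alpha^-_i,\ \min\alpha^+_i),\qquad
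  I_c=[\max\alpha^-_i-1,\ 1-\max\alpha^+_i].
\]
It is nonempty and open if and only if $I_o\ne\varnothing$ and $\mu^+,\mu^-\le1$.
These conditions define $Y_1$. It is nonempty and compact if and only if
$I_c\ne\varnothing$ and $\mu^+,\mu^->1$. For $d=2$ these conditions define $Y_2$.
All other fibres are empty or half-open, and have $H_c^*=0$.

If $d=2$, then $\mu^++\mu^-=2(\varphi_1+\varphi_2)$. If all $\varphi_i<\frac14$ and
$I_o\ne\varnothing$, then $\alpha_i^++\alpha_j^-<1$ for all $i,j$, so
$\mu^++\mu^-<2$. Thus there are no nonempty compact fibres in case~(1), and no
nonempty open fibres in case~(2). Over $Y_1$ the projection is a trivial bundle
with fibre $\RR$. Over $Y_2$ it is proper with contractible fibres. The Leray
spectral sequence with compact supports now gives both claims.
\end{proof}

\begin{corollary}\label{cor_subdiv}
The polynomial $w_G(x)$ does not change if an edge $e$ is subdivided into $e'$ and
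$e''$, where $x_e=x_{e'}+x_{e''}$ and none of these numbers is an integer.
\end{corollary}

\begin{proof}
Let $e=uv$, and eliminate the new vertex by Lemma~\ref{lem_elim}, with
$a_1=\varepsilon_{e'}y_u$ and $a_2=\varepsilon_{e''}y_v$. In both cases we obtain the
inequalities \eqref{eq_Z} for $e$. We have $m_e=m_{e'}+m_{e''}$ in case~(1) and
$m_e=m_{e'}+m_{e''}+1$ in case~(2), so the exponent $|V|+\sigma(m)-i$ is preserved.
\end{proof}

\subsection{The non-covering complex}

For a finite set $I\subset\Gamma$, let $I^r$ be its closed $r$-neighbourhood.

\begin{definition}
The \emph{non-covering complex} $\NN_r$ consists of the finite sets
$I\subset\Gamma$ with $I^r\ne\Gamma$. We put $W_j(r)=\widetilde H_{j-2}(\NN_r)$. For
$r\le r'$, the inclusion $\NN_{r'}\subset\NN_r$ induces a map $W_j(r')\to W_j(r)$.
\end{definition}

This is the metric version of the complex of non-dominating sets of a graph, which
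is the neighbourhood complex of the complementary graph; see~\cite{MW}. The first
step in the next proof is a form of the fact that the box complex is the suspension
of the neighbourhood complex~\cite{Cso}. The parity statement in
Lemma~\ref{lem_period} is the counterpart of the theorem that a finite graph has an
odd number of dominating sets~\cite{BCS}.

\begin{proposition}\label{prop_W}
If $\ell/r$ has no integer coordinate, then
\[
  \sum_j\dim W_j(r)\,q^j=w_G(\ell/r).
\]
Moreover, there is a closed discrete subset of $(0,\infty)$ such that
$W_*(r')\to W_*(r)$ is an isomorphism whenever $(r,r']$ avoids it.
\end{proposition}

\begin{proof}
Let $\LL$ be the convex set of $1$-Lipschitz functions $\Gamma\to\RR$, with the
uniform topology. For $p\in\Gamma$, consider its open convex subsets
\[
  U_p^+=\{f\colon f(p)>r\},\qquad U_p^-=\{f\colon f(p)<0\},
\]
and put $U^\pm=\bigcup_pU_p^\pm$. For finite sets $I$ and $I'$, the sets $U_p^-$,
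$p\in I$, and $U_{p'}^+$, $p'\in I'$, have a common point if and only if
$d(p,p')>r$ for all such $p$ and $p'$. By the nerve theorem, $U^+$ and $U^-$ are
contractible. For the same reason, $U^+\cap\bigcap_{p\in I}U_p^-$ is contractible
for $I\in\NN_r$, and it is empty otherwise. Therefore $U^+\cap U^-\simeq\NN_r$, and
the Mayer--Vietoris sequence gives
\[
  W_j(r)\cong H_j(\LL,U^+\cup U^-),
\]
naturally in~$r$.

Subdivide $G$ so that all edges are shorter than $r$. By
Corollary~\ref{cor_subdiv}, this does not change $w_G(\ell/r)$. Restriction to the
vertices is a map $\rho$ from $\LL$ onto
\[
  \overline P=\{y\in\RR^V\colon|y_u-y_v|\le\ell_e\text{ for every }e=uv\}.
\]
On an edge $e=uv$, the greatest $1$-Lipschitz extension of $y$ has maximum
$\frac12(y_u+y_v+\ell_e)$, and the least extension has minimum
$\frac12(y_u+y_v-\ell_e)$. So $\rho$ maps $U_e^\pm=\bigcup_{p\in e}U_p^\pm$ onto
\[
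  O_e^+=\{y\in\overline P\colon y_u+y_v+\ell_e>2r\},\qquad
  O_e^-=\{y\in\overline P\colon y_u+y_v-\ell_e<0\},
\]
respectively.

We claim that $\rho$ is a homotopy equivalence from each intersection of the sets
$U_e^\pm$ to the corresponding intersection of the sets $O_e^\pm$. If some edge
occurs with both signs, then both intersections are empty, as $\ell_e<r$.
Otherwise, define a section $s$ of $\rho$ by using the greatest extension on the
edges with sign $+$, the least extension on the edges with sign $-$, and the affine
extension elsewhere. The straight-line homotopy from $f$ to $s\rho(f)$ stays in the
intersection, which proves the claim. By Mayer--Vietoris,
\begin{equation}\label{eq_finite}
  W_j(r)\cong H_j\Bigl(\overline P,\ \bigcup_e(O_e^+\cup O_e^-)\Bigr).
\end{equation}

Replacing $\overline P$ by its interior does not change the nerve of the convex
sets $O_e^\pm$. The substitution $y_v\mapsto y_v/r-\frac12$ then turns the pair
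in~\eqref{eq_finite} into $(P(x),P(x)\setminus Z(x))$ with $x=\ell/r$. The first
statement follows from~\eqref{eq_dual}.

One subdivision serves for all $r\ge r_0$, and \eqref{eq_finite} is natural in such
$r$. The sets $O_e^\pm$ shrink as $r$ grows, and the nonemptiness of an intersection
is an open condition on $r$. So their nerve changes finitely many times on
$[r_0,\infty)$ and is constant immediately to the right of every point. This gives
the second statement.
\end{proof}

\subsection{Double homology at small scales}

\begin{theorem}\label{thm_calc}
Let $\Gamma=(G,\ell)$ be a metric graph. On the interval $0<t<\ell_{\min}/2$ there
are isomorphisms of persistence modules
\begin{align*}
  \HH_{2-j,\,2j}(\Gamma,t)&\cong\kk^\beta\otimes W_{j-\chi}(t/2)^*,\\
  \HH_{3-j,\,2j-4}(\Gamma,t)&\cong\HH_{2-j,\,2j}(\Gamma,t)\qquad(j\ne4),\\
  \HH_{0,0}(\Gamma,t)&\cong\HH_{-1,4}(\Gamma,t)\cong\kk ,
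\end{align*}
and all other components vanish. In particular, if $2\ell/t$ has no integer
coordinate, then
\begin{equation}\label{eq_main}
  \sum_j\dim\HH_{2-j,\,2j}(\Gamma,t)\,q^j=\beta\,q^{\chi}\,w_G(2\ell/t).
\end{equation}
\end{theorem}

\begin{proof}
Put $r=t/2$. Every cycle is longer than $4t$, so the projection from the universal
covering tree preserves distances up to $2t$. Lift a simplex of $R(\Gamma,t)$ to
within distance $t$ of a lift of one of its vertices. The closed $r$-balls about
the lifted points meet pairwise. By the Helly property of trees, their intersection
is a nonempty subtree, and it projects homeomorphically onto the intersection of
the balls in $\Gamma$. The nerve theorem therefore gives
$H^p(R(I,t))\cong H^p(I^r)$, naturally in $I$ and $t$. Denote this coefficient
system by $F^p$. It vanishes for $p\ge2$.

We first treat $p=1$. Let $A_r(I)$ be the set of edges contained in $I^r$. Cycles
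are unions of whole edges, so $F^1=\Phi\circ A_r$, with $\Phi$ as in
Lemma~\ref{lem_beta}. Coefficient systems on $E$ are modules over the incidence
algebra of a finite poset. The indecomposable injective ones are the $J_B$,
$B\subset E$, and $\Phi$ has a finite injective resolution $\mathcal J^\bullet$. As
$\operatorname{Hom}(J_E,J_B)=0$ for $B\ne E$, the summands $J_E$ form a subcomplex
$M^\bullet\otimes J_E\subset\mathcal J^\bullet$, where $M^\bullet$ is a complex of
vector spaces.

If $B\ne E$, choose an edge $e\notin B$. It is a cone point of $J_B$. Its midpoint
is at distance greater than $r$ from every other edge, so it is a cone point of
$J_B\circ A_r$. Hence there are isomorphisms in the derived category
\[
  C_*(E;\Phi)\simeq M^\bullet\otimes C_*(E;J_E),\qquad
  C_*(\Gamma;F^1)\simeq M^\bullet\otimes C_*(\Gamma;J_E\circ A_r),
\]
where $M^k$ has homological degree $-k$, and the second one is natural in $r$. The
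complex $C_*(E;J_E)$ is $\kk$ in degree $|E|$. By Lemma~\ref{lem_beta}, the
cohomology of $M^\bullet$ is thus $\kk^\beta$ in degree $-\chi$. The complex
$C_{*+1}(\Gamma;J_E\circ A_r)$ is the chain complex of the full simplex on $\Gamma$
relative to $\NN_r$, so $H_j(\Gamma;J_E\circ A_r)=W_j(r)$. We conclude that
\[
  H_j(\Gamma;F^1)\cong\kk^\beta\otimes W_{j-\chi}(r).
\]
Since $\ell_e/r>4$ for all $e$, Proposition~\ref{prop_W} shows that this group
vanishes for $j<\chi+4|E|$, and in particular for $j\le4$.

Now let $S\subset\Gamma$ be a finite set of diameter greater than $t$. On $S$, the
system of simplicial cochains $C^p(R(-,t))$ is a sum of systems $J_B$ with $B\ne S$.
So the finite double complex $C_*(S;C^*(R(-,t)))$ is acyclic. Its other spectral
sequence has only the rows $p=0,1$, and the differential
$H_j(S;F^1)\to H_{j-2}(S;F^0)$ must be an isomorphism. It is natural in $S$ and $t$,
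so the same holds with $\Gamma$ in place of $S$. In particular, $H_j(\Gamma;F^0)=0$
for $j\le2$.

The kernel of the surjection $F^0\to\widetilde H^0(R(-,t))$ is $\kk$ on nonempty
sets and $0$ on the empty set. Its homology is $\kk$ in degree $1$. Passing to
reduced cohomology therefore adds exactly one class, of degree $j=2$, that is, of
bidegree $(-1,4)$. Finally, $p=-1$ contributes $\kk$ in bidegree $(0,0)$.
\end{proof}

By Proposition~\ref{prop_W}, the module $\PHHZ(\Gamma)$ is finite-dimensional at
each $t<\ell_{\min}/2$, and constant immediately to the right of each such $t$. It
therefore has a bigraded barcode on this interval~\cite{CB}, and
$\dim\HH_{-i,2j}(\Gamma,t)$ is the number of bars of bidegree $(-i,2j)$ that
contain~$t$.

\begin{corollary}\label{cor_weyl}
Let $0<t<\ell_{\min}/2$. Then the total dimension of $\HH_*(\Gamma,t)$ is
$2+2\beta N$ with $N$ odd. It equals $2$ if and only if $\Gamma$ has a cut point.
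Apart from $(0,0)$ and $(-1,4)$, every bidegree $(-i,2j)$ that occurs satisfies
$j=2L/t+O(1)$, with an error bounded in terms of~$G$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem_period}, and note that the exponents in $w_G(x)$ lie between
$\sigma(m)$ and $\sigma(m)+|V|$.
\end{proof}

\begin{example}\label{ex_theta}
Let $G$ have two vertices $u$ and $v$. In the coordinates $y_u\pm y_v$, the set
$Z(x)$ is a product of two intervals, each open or closed. So $w_G(x)$ is a
monomial. With two edges, $\Gamma$ is a circle, and
$w_G(2\ell/t)=q^{2\lfloor L/t\rfloor+1}$ for generic $t$. Here $\NN_r$ is a \v Cech
complex of the circle, and the formula agrees with~\cite{AA}.

With three edges of lengths $a,b,c$, we obtain a theta graph. If $a$ is small
enough compared with $b$ and $c$, then by~\cite[Theorem~3.15]{AAG} its reduced
Vietoris--Rips persistent homology is the direct sum of those of two circles, of
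lengths $a+b$ and $a+c$. So it does not change under the deformation
$(a+s,b-s,c-s)$ for small $s$. This deformation changes $L$, and hence the bigraded
barcode, by Corollary~\ref{cor_weyl}.
\end{example}

\section{Rigidity}\label{sec_rigidity}

By~\eqref{eq_main}, the barcode records the values of $w_G$ along a ray in $\RR^E$.
We first study $w_G$ on the whole space. Negative coordinates are important here:
by periodicity, they describe edges slightly shorter than a multiple of~$t$.

\subsection{Walls}

Let $g$ be a locally constant function on the complement of a locally finite
hyperplane arrangement in a real vector space. A \emph{wall} of $g$ is a hyperplane
containing a common facet of two chambers on which $g$ has different values.
Enlarging the arrangement does not change the walls, and $g$ takes a single value
on each component of the complement of its walls. The walls of the pullback of $g$
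under a linear surjection are the preimages of the walls of~$g$.

\begin{proposition}\label{prop_walls}
Where it is defined, $w_G$ is constant on each face of the arrangement
\[
  \{n\cdot x=k\},\qquad n\in\{0,1,2\}^E\setminus\{0\},\quad k\in\ZZ .
\]
If $G$ has no vertex of degree one, then every wall of $w_G$ has the form
$n\cdot x=k$, where $k$ is even and $n$ is a cycle, a figure-eight or a barbell.
\end{proposition}

\begin{proof}
Fix the integers $m_e$, and consider the half-spaces
\begin{equation}\label{eq_half}
  \pm\bigl(y_u-(-1)^ky_v\bigr)\le k-x_e,\qquad e=uv,\quad k\in\{m_e,m_e+1\}.
\end{equation}
Then $Z(x)=Q_1\setminus Q_2$, where $Q_1$ is the intersection of those with
$k=m_e+1$ and $Q_2$ is the union of those with $k=m_e$. By
Lemma~\ref{lem_halfspaces}, $w_G(x)$ depends only on the signs of the numbers
$\sum\lambda_ik_i-n\cdot x$. Here $\lambda$ is a positive circuit, scaled to be a
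primitive integer vector, and $n_e$ is the total weight of the forms belonging
to~$e$. At $y=(\frac12,\dots,\frac12)$, the form in~\eqref{eq_half} takes an integer
value congruent to $k$ modulo $2$. Hence $\sum\lambda_ik_i$ is even.

Represent each form $\pm y_u\pm y_v$ by its own edge $uv$. By the description of
the circuits of a signed graph~\cite{Zas}, a minimal dependent set of such forms is
a cycle, a figure-eight or a barbell. Cancellation at each vertex forces the
weights to be $1$ on the cycles and $2$ on the path. There are two possibilities.
If the forms belong to distinct edges of $G$, then $n$ is a cycle, a figure-eight
or a barbell in $G$. Otherwise one of the cycles consists of two forms belonging to
the same edge. Then $n\in\{0,1,2\}^E$, and some vertex meets exactly one edge of
the support of $n$. The normal vectors of the hyperplanes $x_e=k$, on which $m_e$
changes, also have the latter property. This proves the first statement.

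It remains to show that a hyperplane $H$ with normal vector $n$ is not a wall if
some vertex $v$ meets exactly one edge of the support of $n$. By
Lemma~\ref{lem_period}, we may translate by $2\ZZ^E$ and work in the region where
all $x_e>1$. On each edge $e$ at $v$, insert a vertex $v_e$ at distance
$\eta_e\in(0,\frac14)$ from $v$, and put $\eta_e=0$ for the other edges. This does
not change $w_G$. Now eliminate $y_v$ by Lemma~\ref{lem_elim}(1). The result is a
set $Q_1\setminus Q_2$ as in Lemma~\ref{lem_halfspaces}. It is built from the
half-spaces~\eqref{eq_half} for the shortened edges, of lengths $x_e-\eta_e$, and
the half-spaces
\begin{equation}\label{eq_pairs}
  \pm\bigl(y_{v_e}-(-1)^ky_{v_f}\bigr)\le k-\eta_e-\eta_f,\qquad k\in\{0,1\},
\end{equation}
for distinct edges $e,f$ at $v$. So each wall meeting our region in a facet across
which $w_G$ changes is one of the hyperplanes $x_e-\eta_e=k$, or has the form
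\[
  n'\cdot x=k+\sum_{e\ni v}(n'_e-\nu_e)\eta_e .
\]
Here $k$ is an integer, $n'_e$ is the weight of the shortened edge $e$ in a positive
circuit, and $\nu_e$ is the total weight in that circuit of the
forms~\eqref{eq_pairs} that involve~$v_e$.

There are countably many possibilities for $(n',\nu,k)$, while $H$ does not depend
on $\eta$. For generic $\eta$, the hyperplane $H$ can therefore occur in this list
only if $n'$ is a nonzero multiple of $n$ and $n'_e=\nu_e$ for all $e$ at $v$. Then
exactly one $\nu_e$ is nonzero. This is impossible, because each
form~\eqref{eq_pairs} involves two of the vertices~$v_e$.
\end{proof}

\subsection{Detecting cycles}

In this subsection $G$ has no cut points.

\begin{lemma}\label{lem_origin}
Suppose that $\sum_e|x_e|<\frac14$.
\begin{enumerate}
\item If all coordinates of $x$ are positive, then $w_G(x)=q$.
\item Let $x_e=-a<0$ for one edge $e=uv$, and let the other coordinates be positive.
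Let $d$ be the distance from $u$ to $v$ in $G-e$ with edge lengths $x$. Then
$w_G(x)=q$ if $a<d$, and $w_G(x)\ne q$ if $a>d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use~\eqref{eq_dual}, writing $P=P(x)$ and $Z=Z(x)$. For an edge $f=pp'$ with
$x_f>0$, put
\[
  T_f=\{y\in P\colon y_p+y_{p'}>1-x_f\},\qquad T=\bigcup_fT_f .
\]
The positive edges connect all the vertices, so any two coordinates of a point of
$P$ differ by less than $\frac14$. Hence all coordinates of a point of $T$ are
positive, and $T\cap(-T)=\varnothing$.

In case (1), $P\setminus Z=T\sqcup(-T)$. The convex sets $T_f$ all contain
$(1,\dots,1)$, so $T$ is contractible and $w_G(x)=q$.

In case (2) we have $\sigma(m)=-1$, and the inequalities~\eqref{eq_Z} for $e$ read
\[
  |y_u+y_v|<1-a,\qquad|y_u-y_v|\le a .
\]
Put $\tau(y)=y_u-y_v$, so that $|\tau|<d$ on $P$. If $a>d$, then again
$P\setminus Z=T\sqcup(-T)$, which is empty or disconnected. So $w_G(x)$ contains
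$q^{-1}$ or $q^0$.

Let $a<d$. We claim that $T\cap\tau^{-1}(J)$ is contractible for every nonempty
open interval $J\subset(-d,d)$. The coordinatewise maximum of finitely many points
of $P$ with the same value of $\tau$ lies in $P$, and has that value of $\tau$. It
follows that the open convex sets $T_f\cap\tau^{-1}(J)$ have the same nerve as their
images under $\tau$, which are open intervals. So it suffices to show that these
intervals cover~$J$.

Given $\tau_0\in J$, choose $y_u$, $y_v$ and $\theta<1$ with
\[
  y_u-y_v=\tau_0,\qquad|\tau_0|<\theta d,\qquad1-\theta d<y_u+y_v<1-a .
\]
On the metric graph $G-e$, consider the $\theta$-Lipschitz function
\[
  g=\min\bigl(y_u+\theta\operatorname{dist}(u,\cdot),\
  y_v+\theta\operatorname{dist}(v,\cdot)\bigr).
\]
Its values at the vertices form a point of $P$ with $\tau=\tau_0$. On a shortest
path from $u$ to $v$, it reaches the value $\frac12(y_u+y_v+\theta d)>\frac12$. If
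this happens on the edge $f$, then our point lies in $T_f$. This proves the claim.

Now $P\setminus Z$ is covered by $\pm T$ and $\pm D$, where
$D=\{y\in P\colon\tau(y)>a\}$. By the claim, these four sets and the four
intersections $(\pm T)\cap(\pm D)$ are contractible. The nerve is a $4$-cycle, so
$P\setminus Z\simeq S^1$ and $w_G(x)=q^{-1}q^2=q$.
\end{proof}

By Proposition~\ref{prop_walls}, no wall through the origin meets the positive
orthant. Let $K$ be the chamber of the arrangement of these walls that contains
the positive orthant. Call a facet of $K$ \emph{essential} if, near the origin,
$w_G$ has different values on $K$ and on the chamber adjacent along that facet.

\begin{proposition}\label{prop_detect}
The functionals $x\mapsto x(C)$, where $C$ is a cycle, are exactly the linear
functionals $\xi$ with the following properties: $\xi$ is positive on $K$, it
vanishes on an essential facet of $K$, and the walls parallel to that facet are
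precisely the hyperplanes $\xi=k$, $k\in2\ZZ$.
\end{proposition}

\begin{proof}
Let $\gamma$ be a cycle or a barbell. Choose an edge $e$ of $\gamma$, lying on the
path if $\gamma$ is a barbell. Let $x$ be equal to $1$ on the other edges of
$\gamma$ and very large outside $\gamma$, and choose $x_e<0$ so that
$\gamma\cdot x=0$. Then $n\cdot x>0$ for every other cycle, figure-eight or barbell
$n$. Indeed, $n$ either uses an edge outside $\gamma$ or is one of the two cycles of
the barbell $\gamma$. Rescale $x$ to be close to the origin. The only possible wall
near $x$ is $\gamma^\perp$, and near $x$ its positive side lies in~$K$.

If $\gamma$ is a cycle, then crossing $\gamma^\perp$ near $x$ takes us from $a<d$ to
$a>d$ in Lemma~\ref{lem_origin}(2). So $\gamma^\perp$ is a wall, and it contains an
essential facet of $K$. By Lemma~\ref{lem_period} and
Proposition~\ref{prop_walls}, the walls parallel to it are exactly the hyperplanes
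$\gamma\cdot x=k$ with $k$ even.

If $\gamma$ is a barbell, then all cycles have positive length near $x$. So $a<d$
and $w_G=q$ on both sides, and $\gamma^\perp$ contains no essential facet. Finally,
a figure-eight is the sum of two cycles, so it does not define a facet of~$K$.
\end{proof}

\subsection{Linear symmetries of the set of cycles}

Let $G$ be $3$-edge-connected and trivalent. By Menger's theorem, the ends of an
edge $e$ are joined by two edge-disjoint paths in $G-e$. These have no common inner
vertex, as $G$ is trivalent. So there are cycles $C_1,C_2,C_3$ with
\begin{equation}\label{eq_theta}
  2x_e=x(C_1)+x(C_2)-x(C_3).
\end{equation}
In particular, the cycles span $\RR^E$. Conversely, the cycles of a graph with a cut
of one or two edges do not span.

\begin{example}\label{ex_regge}
The graph $K_4$ has four triangles and three quadrilaterals. Up to scaling, there is
one linear relation among them: the sum of the triangles equals the sum of the
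quadrilaterals, both being $2\sigma$. So the triangles and the quadrilaterals can be
permuted independently by linear maps that preserve $\sigma$. These $144$ maps are
the \emph{Regge symmetries}~\cite{Reg}. One of them fixes the lengths of two
opposite edges and replaces each of the other lengths $\ell_e$ by $s-\ell_e$, where
$2s$ is the sum of these four lengths.

We call two metrics on $K_4$ \emph{Regge equivalent} if they have the same multiset
of triangle lengths and the same multiset of quadrilateral lengths. An equivalence
class contains at most $144/24=6$ isometry classes.
\end{example}

To show that this is the only such example, we use a theorem of Seymour. For an
even set $T$ of vertices of a connected graph, a \emph{$T$-join} is a set of edges
whose vertices of odd degree are exactly those of $T$. A \emph{$T$-cut} is a cut
with an odd number of vertices of $T$ on each side. Every $T$-cut meets every
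$T$-join. Seymour~\cite{Sey} proved that in a bipartite graph the minimum size of a
$T$-join equals the maximum number of pairwise disjoint $T$-cuts.

A \emph{$3$-cut} is a cut with three edges. A \emph{corner} is a vector
$\delta_f+\delta_g-\delta_e$, where $\{e,f,g\}$ is a $3$-cut. Thus each $3$-cut
supports three corners.

\begin{lemma}\label{lem_corner}
Let $G$ be $3$-edge-connected and trivalent. A vector $z\in\RR^E$ is a corner if and
only if $\sigma(z)=1$ and $z(C)$ is a nonnegative even integer for every cycle~$C$.
\end{lemma}

\begin{proof}
A cycle meets a $3$-cut in $0$ or $2$ edges, so corners have these properties.
Conversely, suppose that $z$ has them. Then $z$ is integral by~\eqref{eq_theta}. It
has a negative coordinate, since $\delta_e$ is odd on some cycle.

Contract the edges with $z_e=0$, and replace every other edge by a path of $|z_e|$
edges. The resulting graph is bipartite. Let $N$ be the set of its edges that come
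from negative coordinates, and let $T$ be the set of vertices of odd degree in $N$.
If $N'$ is another $T$-join, then $N\triangle N'$ comes from an edge-disjoint union
of cycles of $G$, whose total $z$-length is $|N'|-|N|$. So $N$ is a minimum
$T$-join.

By Seymour's theorem there are $|N|$ disjoint $T$-cuts, and each contains exactly
one edge of $N$. For such a cut, the edges of $G$ whose paths it meets an odd number
of times form a nonempty cut of $G$. Hence it has at least three edges, and
$1=\sigma(z)\ge2|N|-|N|$. It follows that $|N|=1$, and that the new graph has
exactly three edges, which come from a $3$-cut of $G$. So $z$ is a corner.
\end{proof}

\begin{proposition}\label{prop_linear}
Let $G$ and $G'$ be $3$-edge-connected trivalent graphs, and let
$\psi\colon\RR^E\to\RR^{E'}$ be a linear isomorphism with $\sigma\circ\psi=\sigma$.
Suppose that there is a bijection $C\mapsto C'$ between their cycles such that
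$(\psi x)(C')=x(C)$ for all $x$. If $G\ne K_4$, then $\psi$ is induced by an
isomorphism of graphs. If $G=K_4$, then $G'=K_4$ and $\psi$ is a Regge symmetry.
\end{proposition}

\begin{proof}
The two graphs have equally many edges, and hence equally many vertices. If
$|V|=2$, they are theta graphs, and the coordinates are the functionals
$\sigma(x)-x(C)$. If $|V|=4$, both graphs are $K_4$. The bijection preserves the
relation of Example~\ref{ex_regge}, so it takes triangles to triangles.

Let $|V|\ge6$. By Lemma~\ref{lem_corner}, $\psi$ maps the corners of $G$ bijectively
to those of $G'$. A \emph{representation} of a vector is an unordered pair of
distinct corners with that sum. The map $\psi$ preserves the number of
representations. Two distinct corners on the same cut have sum $2\delta_e$, whereas
the sum of corners on different cuts has an odd coordinate. So the representations
of $2\delta_e$ correspond to the $3$-cuts containing $e$. There are at least two of
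these, namely the stars of the ends of $e$. Call any other vector with at least two
representations \emph{exceptional}.

Let $h_1+h_2=h_3+h_4$ be two representations of an exceptional vector, and let
$D_i$ be the support of $h_i$. Then $D_1\triangle D_2=D_3\triangle D_4\ne\varnothing$.
Two distinct $3$-cuts share at most one edge, because their symmetric difference is
a cut. If $D_1=D_3$, then $D_2=D_4$, and $h_1-h_3=h_4-h_2$ is supported on two common
edges of $D_1$ and $D_2$, which is impossible. By symmetry, all four cuts are
distinct. Every edge lies in an even number of them. It follows that each two share
exactly one edge, and that these six edges are distinct.

We show that there is no third representation. The edges on which our vector is odd
form the cut $D_0=D_1\triangle D_2$, which has four edges. The common edge of $D_1$
and $D_2$ lies in the subgraph induced on one side of $D_0$. It is the only edge of
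$D_1$ in that subgraph, so it is a bridge there. Three representations would give
three distinct bridges, two of them on the same side. Deleting these two would split
that side into at least three parts, each with at least three outgoing edges. But the
total number of outgoing edges is at most $4+2\cdot2=8$.

Now let $D$ be a $3$-cut that is not the star of a vertex. For $e\in D$, the vector
$2\delta_e$ has at least three representations, so $\psi(2\delta_e)=2\delta_{e'}$ for
some $e'$. Therefore any two corners on $D$ are mapped to corners on a common cut.
That is, $\psi$ maps the three corners on $D$ onto the three corners on one $3$-cut
of~$G'$.

Return to the exceptional vector $h_1+h_2=h_3+h_4$. If all $D_i$ were stars, then
$G$ would have four pairwise adjacent vertices and would be $K_4$. So we may assume
that $D_1$ is not a star. By the previous paragraph, $\psi h_1$ and $\psi h_2$ lie
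on different cuts, and so $\psi(h_1+h_2)$ is exceptional. The same argument applies
to $\psi^{-1}$. Hence $\psi$ maps the vectors $\delta_e$ to the vectors
$\delta_{e'}$. The resulting bijection of edges preserves cycles. Both graphs are
simple and $3$-connected, so by Whitney's theorem~\cite{Whi} it is induced by an
isomorphism.
\end{proof}

\subsection{Rigidity for \texorpdfstring{$\PHHZ$}{PHHZ}}

For metric graphs $\Gamma=(G,\ell)$ and $\Gamma'=(G',\ell')$, write
$\Gamma\sim\Gamma'$ if there is $t_0>0$ such that
\[
  \dim\HH_{-i,2j}(\Gamma,t)=\dim\HH_{-i,2j}(\Gamma',t)
  \qquad\text{for all $i$, $j$ and }0<t<t_0 .
\]
This holds in particular if their bigraded barcodes agree on some interval
$(0,t_0)$.

\begin{definition}
A rational linear subspace $\ft\subset\RR^E\times\RR^{E'}$ is \emph{matched} if it
contains a vector with all coordinates positive, $\sigma(x)=\sigma(x')$ for all
$(x,x')\in\ft$, and $w_G(x)=w_{G'}(x')$ on a dense subset of~$\ft$.
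\end{definition}

On any subspace containing a positive vector, $w_G(x)$ and $w_{G'}(x')$ are defined
and constant on the chambers of a locally finite arrangement, by
Proposition~\ref{prop_walls}. An identity between them on a dense subset therefore
holds on all these chambers.

\begin{proposition}\label{prop_matched}
Suppose that $\Gamma$ has no cut points and $\Gamma\sim\Gamma'$. Then $\Gamma'$ has
no cut points, and the two graphs have the same total length, first Betti number and
beta invariant. The smallest rational subspace $\ft$ containing $(\ell,\ell')$ is
matched.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor_weyl}, $\Gamma'$ has no cut points and $L=L'$. So the rational
equation $\sigma(x)=\sigma(x')$ holds on $\ft$. By~\eqref{eq_main},
\begin{equation}\label{eq_match}
  \beta q^\chi w_G(x)=\beta'q^{\chi'}w_{G'}(x')
\end{equation}
for $(x,x')=s(\ell,\ell')$ and all large $s$ outside a discrete set. By
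Lemma~\ref{lem_period}, this identity is preserved under translation by the lattice
of vectors in $\ft$ with even coordinates. By Kronecker's theorem, it thus holds on a
dense subset of $\ft$. This subset contains small positive vectors, at which
$w_G=w_{G'}=q$ by Lemma~\ref{lem_origin}(1). Hence $\beta=\beta'$ and $\chi=\chi'$,
and \eqref{eq_match} shows that $\ft$ is matched.
\end{proof}

\begin{lemma}\label{lem_finite}
For given $G$ and $G'$, there are finitely many maximal matched subspaces.
\end{lemma}

\begin{proof}
Suppose not. Choose a rational subspace $\ft$ of least dimension that contains
infinitely many of them, say $\ft_1,\ft_2,\dots$. By minimality, the equation
$\sigma(x)=\sigma(x')$ holds on $\ft$, and each rational hyperplane of $\ft$ contains
only finitely many $\ft_i$. Let $\Lambda$ be the lattice of vectors in $\ft$ with even
coordinates. A nontrivial character of the torus $\ft/\Lambda$ is then nontrivial on
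the images of all but finitely many $\ft_i$. So the Haar measures of these subtori
converge weakly to that of $\ft/\Lambda$, and $\bigcup_i(\ft_i+\Lambda)$ is dense in
$\ft$. By Lemma~\ref{lem_period}, $\ft$ is matched. This contradicts the maximality
of the~$\ft_i$.
\end{proof}

\begin{definition}\label{def_generic}
Let $G$ be reduced. Consider all reduced graphs $G'$ with $\chi'=\chi$, and all
maximal matched subspaces of $\RR^E\times\RR^{E'}$ whose projection to $\RR^E$ is
not onto. We call $\ell$, and the metric graph $(G,\ell)$, \emph{generic} if $\ell$
lies in none of these projections.
\end{definition}

There are finitely many such $G'$. By Lemma~\ref{lem_finite}, all $\ell$ outside a
finite union of rational linear hyperplanes are generic. In particular, rationally
independent lengths are generic.

\begin{theorem}\label{thm_cycles}
Let $\Gamma$ and $\Gamma'$ be reduced metric graphs, both generic. If
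$\Gamma\sim\Gamma'$, then they have the same multiset of cycle lengths.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_matched}, $\chi=\chi'$ and $(\ell,\ell')$ lies in a maximal
matched subspace $\ft$. By genericity, $\ft$ projects onto both $\RR^E$ and
$\RR^{E'}$. The pullbacks of $w_G$ and $w_{G'}$ to $\ft$ agree, so they have the same
walls. The preimages of the two chambers $K$ also agree, since both contain
$(\ell,\ell')$. The description in Proposition~\ref{prop_detect} is preserved by
pullback under a linear surjection. Hence there is a bijection $C\mapsto C'$ between
the cycles of $G$ and $G'$ such that
\begin{equation}\label{eq_cycles}
  x(C)=x'(C')\qquad\text{for all }(x,x')\in\ft .
\end{equation}
It remains to evaluate this at $(\ell,\ell')$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_rigidity}
Let $\Gamma=(G,\ell)$, where $G$ is $3$-edge-connected and trivalent and $\ell$ is
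generic. Let $\Gamma'$ be an arbitrary metric graph.
\begin{enumerate}
\item If $G\ne K_4$, then $\Gamma\sim\Gamma'$ if and only if $\Gamma'$ is isometric
to~$\Gamma$.
\item If $G=K_4$, then $\Gamma\sim\Gamma'$ if and only if $\Gamma'$ is isometric to
$K_4$ with a metric Regge equivalent to~$\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Gamma\sim\Gamma'$. By Proposition~\ref{prop_matched}, $\Gamma'$ has no
cut points and $\chi'=\chi<0$. So we may write $\Gamma'=(G',\ell')$ with $G'$
reduced. Let $\ft$ be a maximal matched subspace containing $(\ell,\ell')$. It
projects onto $\RR^E$, because $\ell$ is generic.

We claim that its projection to $\RR^{E'}$ is injective. If $(z,0)\in\ft$, then the
function $w_G(x)=w_{G'}(x')$ on $\ft$ is invariant under translations in the
direction $(z,0)$. So all walls of $w_G$ are parallel to $z$. By
Proposition~\ref{prop_detect}, $z(C)=0$ for every cycle $C$, and $z=0$
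by~\eqref{eq_theta}. Therefore
\[
  |E|\le\dim\ft\le|E'|\le-3\chi=|E| .
\]
It follows that $G'$ is trivalent, and that $\ft$ is the graph of a linear
isomorphism $\psi\colon\RR^E\to\RR^{E'}$ with $\psi\ell=\ell'$ and
$\sigma\circ\psi=\sigma$. Both projections of $\ft$ are onto, so the proof of
Theorem~\ref{thm_cycles} gives a bijection of cycles satisfying~\eqref{eq_cycles}.
In particular, the cycles of $G'$ span $\RR^{E'}$, and $G'$ is $3$-edge-connected.
Proposition~\ref{prop_linear} now gives the ``only if'' parts of both statements.

The converse in (1) is clear. For the converse in (2), let $\ell$ and $\ell'$ be
Regge equivalent metrics on $G=K_4$. Choose $t$ so that $x=2\ell/t$ and
$x'=2\ell'/t$ avoid the arrangement of Proposition~\ref{prop_walls}, and put
\[
  k_C=\lfloor x'(C)/2\rfloor-\lfloor x(C)/2\rfloor .
\]
These integers sum to zero over the triangles, and also over the quadrilaterals. By
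Example~\ref{ex_regge}, there is $z\in\RR^E$ with $z(C)=2k_C$ for all $C$, and
$\sigma(z)=0$. It is integral by~\eqref{eq_theta}. The graph $K_4$ contains no
figure-eight and no barbell, so no wall separates $x+z$ from $x'$. By
Lemma~\ref{lem_period},
\[
  w_G(x')=w_G(x+z)=w_G(x).
\]
By Theorem~\ref{thm_calc}, the dimensions of the double homology groups agree for
all small $t$ outside a discrete set. They are constant immediately to the right of
every small $t$, so $\Gamma\sim\Gamma'$.
\end{proof}

Together with stability, the theorem applies to finite point clouds. Write
$\mathbb{BB}(X)$ for the bigraded barcode of $\PHHZ(X)$, and $W_\infty$ for the
bottleneck distance, with bars matched within each bidegree.

\begin{corollary}
Let $\Gamma$ be a generic $3$-edge-connected trivalent metric graph other than
$K_4$, and let $\Gamma'$ be a metric graph not isometric to it. Then there is
$c=c(\Gamma,\Gamma')>0$ such that, for all finite metric spaces $X$ and $Y$,
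\[
  W_\infty(\mathbb{BB}(X),\mathbb{BB}(Y))\ge
  c-2d_{GH}(X,\Gamma)-2d_{GH}(Y,\Gamma').
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm_rigidity}, there are a bidegree and an interval of small scales
on which $\PHHZ(\Gamma)$ and $\PHHZ(\Gamma')$ are constant modules of different
dimensions. They cannot be $\epsilon$-interleaved if $2\epsilon$ is less than the
length of this interval. So their interleaving distance $c$ is positive. Now apply
Proposition~\ref{prop_stab}, the triangle inequality, and the isometry theorem, which
identifies $d_{IL}$ with $W_\infty$ for the modules of $X$ and~$Y$;
see~\cite[Section~4.1]{BLPSS}.
\end{proof}

\end{document}
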